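# When Does Adversarial Transferability Indicate Knowledge Transferability? The Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang et al. bounded the gradient error of affine transfer from a source model to a target model using four numbers: two adversarial transferability metrics $\tau_1,\tau_2$ and two singular value ratios $\lambda_S,\lambda_T$. Their bound improves on the trivial one only if $\tau_1\tau_2>4/5$ and $\lambda_S+\lambda_T<1/\sqrt5$. We determine exactly when these four numbers guarantee nontrivial transfer. Above an explicit threshold, an explicit affine head beats the trivial bound. At or below it, there are smooth models for which no differentiable head does. For example, $\tau_1=\tau_2\ge4/5$ suffices for all singular value ratios below one, and $4/5$ cannot be lowered. We also determine both the worst-case error and the worst-case gain up to absolute constants, and we show that the constant $5$ of the earlier bound can be replaced by $1+o(1)$ as that bound tends to zero. This constant is optimal.

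## 1 Introduction

A perturbation built to attack one model often affects another. Liang et al. (2020) asked whether this reveals that the first model can be fine-tuned to imitate the second. Their main result, Theorem 2, concerns a source model $f_S$ and an $L$-Lipschitz target model $f_T$. It gives an affine head $g$ with

$$\mathbb E\,\|\nabla f_T-\nabla(g\circ f_S)\|^2\le 5QL^2,\qquad Q=(1-\tau_1\tau_2)+(1-\tau_1)(1-\tau_2)\lambda_T^2+(\lambda_S+\lambda_T)^2. \tag{1}$$

A constant head, which ignores the source, already has error at most $L^2$. So (1) is informative only when $Q<1/5$. Even if attacks transfer perfectly, it says nothing when $\lambda_S=\lambda_T=1/4$. It was not known how much of this limitation comes from the proof and how much from the measurements.

We answer this with the same attacks, metrics and hypotheses. The contributions are the following.

- We find the *exact threshold*. The four numbers guarantee an error below $L^2$ if and only if $\lambda_T<1$ and
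$$\sqrt{\frac{\tau_1}{\tau_1+\lambda_T^2(1-\tau_1)}}\;>\;\sqrt{1-\tau_2}+\lambda_S\sqrt{\frac{1-\tau_1}{\tau_1+\lambda_S^2(1-\tau_1)}}. \tag{2}$$
- We prove *matching upper and lower bounds* on the worst-case error and on its distance from $L^2$. They hold up to absolute constants, including arbitrarily close to the threshold. The constant $5$ in (1) can always be replaced by $2$, and its optimal value as $Q\to0$ is $1$.
- We show that *scalar shrinkage is exactly minimax*. The best possible guarantee is attained by multiplying the head of Liang et al. by a number that depends only on $\tau_1,\tau_2,\lambda_S,\lambda_T$.

## 2 Related Work

**Knowledge transferability.** The closest work is Liang et al. (2020). We use their definitions and their idea of splitting the input space into the source attack and its orthogonal complement. The published version (Liang et al., 2021) gives an identity for a Frobenius-type gradient distance. That identity uses all $n$ singular directions of a Jacobian, so it leaves open what the leading attacks alone guarantee. To our knowledge, (1) is the best earlier answer to that question. Jacobian matching as a training objective is studied by Srinivas & Fleuret (2018). We pass from gradient error to function error by a Poincaré inequality, as in Zahm et al. (2018).

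**Adversarial transferability.** Tramèr et al. (2017), Demontis et al. (2019) and Yang et al. (2021) relate the success of transferred attacks to similarity between models. Their conclusions concern the attack, whereas ours concern the fine-tuned model.

**Techniques.** Shrinkage under operator norm loss, analyzed through $2\times2$ blocks, is familiar from matrix denoising (Gavish & Donoho, 2017; Leeb, 2020). Our lower bounds use the group averaging argument of statistical decision theory (Lehmann & Casella, 1998) and a $2\times2$ case of norm-preserving completion (Parrott, 1978). We prove the forms we need.

## 3 Adversarial Transferability vs. Knowledge Transferability

We state the problem here, recall the metrics in subsection 3.1, and give the results in subsections 3.2 and 3.3. The proofs are in the appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. We put $\|h\|_{\mathcal D}^2=\mathbb E_{x\sim\mathcal D}|h(x)|^2$ and $t_+=\max\{t,0\}$.

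**Setting.** An *instance* consists of a distribution $\mathcal D$ on $\mathbb R^n$ and $C^1$ models $f_S:\mathbb R^n\to\mathbb R^m$ and $f_T:\mathbb R^n\to\mathbb R^d$. Their Jacobians $S=\nabla f_S^\top\in\mathbb R^{m\times n}$ and $T=\nabla f_T^\top\in\mathbb R^{d\times n}$ are assumed square integrable. We call $f_T$ $L$-Lipschitz if $\|T\|\le L$ on $\operatorname{supp}(\mathcal D)$.

**Knowledge transferability.** The error of a head $g:\mathbb R^m\to\mathbb R^d$ is

$$\mathcal E(g)=\mathbb E_{x\sim\mathcal D}\|\nabla f_T(x)-\nabla(g\circ f_S)(x)\|^2 .$$

This spectral norm error is the quantity bounded in the proof of (1). No dimension-free bound is possible in the Frobenius norm, as $f_S(x)=x_1$ and $f_T(x)=\operatorname{diag}(1,\lambda,\dots,\lambda)x$ show.

**Problem 1.** *What is the best bound on $\inf_{g\text{ affine}}\mathcal E(g)$ in terms of $\tau_1,\tau_2,\lambda_S,\lambda_T$ and $L$? When is it smaller than $L^2$?*

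### 3.1 Adversarial Transferability

Definitions 1–3 are those of Liang et al. (2020). The attack is the linearized one of Miyato et al. (2018).

**Definition 1 (Attacks).** The attacks $v(x)$ and $w(x)$ are unit vectors $\delta$ maximizing $|S(x)\delta|$ and $|T(x)\delta|$, respectively. Ties are broken by a measurable rule, which is part of the instance.

**Definition 2 (Angle and deviation).** Let $\tau_1=\mathbb E\langle v,w\rangle^2$. Let $\Delta_S=Sv$ and $\Delta_T=Tv$, neither of which is almost surely zero. Let $A$ be the least squares matrix $\mathbb E[\Delta_T\Delta_S^\top]\,\mathbb E[\Delta_S\Delta_S^\top]^\dagger$, rescaled to have norm $\|\Delta_T\|_{\mathcal D}/\|\Delta_S\|_{\mathcal D}$ if its norm is larger than that. Then

$$\tau_2=1-\|\Delta_T-A\Delta_S\|_{\mathcal D}^2\big/\|\Delta_T\|_{\mathcal D}^2 .$$

**Definition 3 (Singular value ratios).** The numbers $\lambda_S$ and $\lambda_T$ are the suprema over $\operatorname{supp}(\mathcal D)$ of $\sigma_2(S)/\sigma_1(S)$ and $\sigma_2(T)/\sigma_1(T)$. A matrix of rank at most one has ratio $0$.

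We call $(\tau_1,\tau_2,\lambda_S,\lambda_T)$ the *profile* of the instance. Throughout, profiles range over $(0,1]^2\times[0,1]^2$.

**Definition 4 (Optimal bound).** For a given profile, $V$ is the supremum of $\inf_{g\text{ affine}}\mathcal E(g)$ over all instances, of any dimensions, that have this profile and a $1$-Lipschitz target.

By scaling, $VL^2$ is the best possible right-hand side in (1). What was known is $V\le\min\{1,5Q\}$.

### 3.2 The Threshold for Knowledge Transferability

All our heads have the form $g_\theta(z)=\theta Az+\text{const}$. The head in (1) is $g_1$. We begin with a special case that shows why $\theta<1$ helps.

**Theorem 1.** *If $\tau_1=\tau_2=1$, then*

$$V=\Big(\frac{\lambda_S+\lambda_T}{1+\lambda_S}\Big)^2,$$

*and $g_\theta$ with $\theta=(1-\lambda_T)/(1+\lambda_S)$ achieves this bound.*

In this case the relative error is $1-\theta$ along the attack and at most $\lambda_T+\theta\lambda_S$ in the orthogonal directions. Balancing the two gives $V<1$ whenever $\lambda_T<1$.

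The general case needs the following functions of the profile.

**Definition 5 (Transfer margin).** Put

$$R=\sqrt{\tau_1+\lambda_T^2(1-\tau_1)},\qquad \mu=\big(\sqrt{\tau_1}-R\sqrt{1-\tau_2}\big)_+,\qquad \nu=\sqrt{R^2-\mu^2},$$

$$\gamma=\mu\sqrt{\tau_1}-\lambda_S\nu\sqrt{1-\tau_1},\qquad W=\mu^2+\lambda_S^2R^2+\lambda_T^2\tau_1(1-\tau_1).$$

Let $\Gamma=\min\{\gamma,\gamma^2/W\}$ if $\gamma>0$, and $\Gamma=0$ otherwise.

The margin $\gamma$ is positive exactly when (2) holds (Appendix A.1). It measures how well the transferred model must correlate with the target along the *target's* attack. Its first term comes from the observed source attack. Its second term is the most that the unobserved directions can cancel.

**Theorem 2 (Upper bounds).** *Let $f_T$ be $L$-Lipschitz.*

*(a) The unshrunk head satisfies*

$$\mathcal E(g_1)\le\big(Q+2\lambda_S\nu\sqrt{1-\tau_1}\big)L^2\le(1+\nu)QL^2\le2QL^2 .$$

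*(b) If $\gamma>0$ and $\theta=\frac12(1-\lambda_T)\min\{1,\gamma/W\}$, then*

$$\mathcal E(g_\theta)\le\big(1-\tfrac12(1-\lambda_T)\Gamma\big)L^2 .$$

*Without a Lipschitz assumption, both statements hold with $L^2$ replaced by $\mathbb E\|T\|^2$ and $\tau_1$ replaced everywhere by $\mathbb E[\|T\|^2\langle v,w\rangle^2]/\mathbb E\|T\|^2$, provided that this ratio is positive.*

The last form compares $g_\theta$ with the constant head on the same instance, since the constant head has error exactly $\mathbb E\|T\|^2$.

**Theorem 3 (Lower bounds).** *For every profile,*

$$\text{(a)}\quad V\ge\max\Big\{1-\tau_1\tau_2,\ \frac{\tau_1\tau_2^2\,Q}{(1+\sqrt Q)^2}\Big\},\qquad\qquad\text{(b)}\quad V\ge1-10(1-\lambda_T)\Gamma .$$

*Each bound is witnessed by $C^\infty$ models with $(n,m,d)=(3,4,2)$, on which it holds for every differentiable head, affine or not.*

Together these give the main conclusion.

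**Corollary 1 (Exact threshold).** *We have $V<1$ if and only if $\lambda_T<1$ and (2) holds. Moreover, at every profile,*

$$\tfrac12(1-\lambda_T)\Gamma\le1-V\le10(1-\lambda_T)\Gamma,\qquad \tfrac16\min\{Q,1\}\le V\le2\min\{Q,1\},$$

*and $V/Q\to1$ as $Q\to0$.*

For $\lambda_S=0$, condition (2) reads $\tau_1\tau_2>\lambda_T^2(1-\tau_1)(1-\tau_2)$. For $\tau_2=1$, it reads $\tau_1>\lambda_S\lambda_T(1-\tau_1)$. We can also say when the two transferability metrics suffice by themselves.

**Corollary 2.** *Fix $\tau_1,\tau_2$. Then $V<1$ for all $\lambda_S,\lambda_T\in[0,1)$ if and only if*

$$\sqrt{\tau_1}\ge\sqrt{1-\tau_1}+\sqrt{1-\tau_2}.$$

*For $\tau_1=\tau_2=\tau$, this means $\tau\ge4/5$.*

### 3.3 The Optimal Head and Its Loss

Definition 4 lets the head depend on the whole instance. In the worst case, this freedom gains nothing over a fixed rescaling of $A$.

**Theorem 4.** *For every profile there is a number $\theta^\star$ such that $\mathcal E(g_{\theta^\star})\le VL^2$ on every instance with that profile and an $L$-Lipschitz target.*

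Gradient bounds become loss bounds under a standard condition on the data.

**Proposition 1.** *Suppose that $\operatorname{Var}_{\mathcal D}(h)\le\kappa\,\mathbb E|\nabla h|^2$ for all real $C^1$ functions $h$. Let $y$ be the labeling function, and let $g$ be affine with $\mathbb E[g\circ f_S]=\mathbb Ef_T$. Then*

$$\|g\circ f_S-y\|_{\mathcal D}\le\|f_T-y\|_{\mathcal D}+\sqrt{\kappa\min\{n,d\}\,\mathcal E(g)} .$$

The standard Gaussian has $\kappa=1$. The loss bound of Liang et al. (2020, Theorem 3) needs no Poincaré inequality, but it has an additive smoothness term that remains when $\mathcal E(g)=0$.

## 4 Numerical Comparison

Table 1 evaluates the bounds at five profiles. The entries come from the formulas above, and no experiments are involved.

| $\tau_1=\tau_2$ | $\lambda_S=\lambda_T$ | Earlier bound $5Q$ | Theorems 1–3 |
|---|---|---|---|
| 0.99 | 0.05 | 0.15 | $0.021\le V\le0.035$ |
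| 1 | 0.5 | 5 | $V=4/9$ |
| 0.9 | 0.5 | 5.96 | $0.19\le V\le0.91$ |
| 0.5 | 0.1 | 3.96 | $0.75\le V\le0.89$ |
| 0.5 | 0.5 | 9.06 | $V=1$ |

Table 1: Worst-case error in units of $L^2$. The trivial bound is $1$. The last row lies below the threshold.

## 5 Conclusion

Adversarial transferability guarantees nontrivial gradient matching exactly when (2) holds and $\lambda_T<1$. A scalar multiple of the head fitted on attacks achieves the optimal guarantee. We have a closed form for $V$ outside this region, at $\tau_1=\tau_2=1$, and at $\lambda_S=\lambda_T=0$, where $V=1-\tau_1\tau_2$. Elsewhere, we have determined $V$ and $1-V$ only up to absolute constants, and $\theta^\star$ is not explicit. Our lower bounds use finitely supported distributions, which (1) allows. Further assumptions on the data could lower the threshold.

## A Notations and Tools for the Proofs

### A.1 Parameters

Write $a=\lambda_T$, $b=\lambda_S$, $C=\sqrt{\tau_1}$, $\bar C=\sqrt{1-\tau_1}$ and $\varepsilon=R\sqrt{1-\tau_2}$. Then

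$$R^2=C^2+a^2\bar C^2\le1,\qquad \varepsilon<R,\qquad \mu=(C-\varepsilon)_+,\qquad Q=\varepsilon^2+\bar C^2+(a+b)^2 .$$

On $[0,R]$ define $\Phi(u)=Cu-b\bar C\sqrt{R^2-u^2}$, so that $\gamma=\Phi(\mu)$. This function increases with slope at least $C$. Its zero is

$$\mu_*=Rb\bar C\big/\sqrt{C^2+b^2\bar C^2}.$$

Hence $\gamma>0$ if and only if $C-\varepsilon>\mu_*$. Dividing by $R$ gives (2).

### A.2 Tools for the upper bounds

**Normalization.** Rescale $f_T$ so that $L=1$, and then rescale $f_S$ so that $\|\Delta_S\|_{\mathcal D}=\|\Delta_T\|_{\mathcal D}$. Neither step changes the profile, and the second does not change $AS$. Now $\|A\|\le1$. At each input, put

$$M=AS,\quad t=\|T\|,\quad s=\|S\|,\quad p=Tv,\quad q=Mv,\quad r=p-q,\quad P=I-vv^\top .$$

Thus $\mathcal E(g_\theta)=\mathbb E\|T-\theta M\|^2$. Choose the sign of $w$ so that $c=\langle v,w\rangle\ge0$, and let $\bar c=\sqrt{1-c^2}$.

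**Pointwise structure.** The singular value decomposition gives a unit vector $e$ and a matrix $N$ with

$$T=t\,ew^\top+N,\qquad Nw=0,\qquad N^\top e=0,\qquad\|N\|\le at. \tag{3}$$

So $p=p_\parallel+p_\perp$, where $p_\parallel=tce$, $p_\perp=Nv\perp e$ and $|p_\perp|\le at\bar c$.

For the source, $|q|\le s$, and every unit vector $\xi$ satisfies

$$|PM^\top\xi|\le b\sqrt{s^2-\langle\xi,q\rangle^2}.\qquad\text{In particular, }\|MP\|\le bs. \tag{4}$$

This is trivial if $s=0$. Otherwise, $SP$ has norm at most $bs$ and range orthogonal to the unit vector $Sv/s$. The component of $A^\top\xi$ orthogonal to $Sv/s$ has squared length at most $1-\langle\xi,q\rangle^2/s^2$. Applying $(SP)^\top$ gives (4).

**Padding.** Since $t\le1$, we have $\mathbb E[t^2c^2]\le C^2$ and $\mathbb E[t^2\bar c^2]\le\bar C^2$. To turn these into equalities, add two formal atoms to the measure $\mathcal D$, each carrying $2\times2$ matrices:

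- one of mass $C^2-\mathbb E[t^2c^2]$, with $w=v$, $T=M=ev^\top$ and $s=1$;
- one of mass $\bar C^2-\mathbb E[t^2\bar c^2]$, with $w\perp v$, $T=ew^\top$, $M=0$ and $s=0$.

Both atoms satisfy (3), (4), $s=|p|$ and $r=0$. Write $\int$ for integration against the enlarged measure. Then $\mathcal E(g_\theta)\le\int\|T-\theta M\|^2$.

We have $\int s^2=\int|p|^2$ and $\int|r|^2\le(1-\tau_2)\int|p|^2$. Since $|p|^2\le t^2c^2+a^2t^2\bar c^2$, it follows that

$$\int t^2c^2=C^2,\quad\int t^2\bar c^2=\bar C^2,\quad\int t^2=1,\quad\int s^2\le R^2,\quad\int|r|^2\le\varepsilon^2 . \tag{5}$$

For the version of Theorem 2 without a Lipschitz assumption, normalize $\mathbb Et^2=1$. Then (5) holds with no padding. The proof of Theorem 2 uses only $|q|\le s$ and (3)–(5), so it covers both versions.

**The cross term.** Define $u=C^{-1}\int tc\langle e,q\rangle$. By Cauchy–Schwarz,

$$u=C-C^{-1}\int\langle p_\parallel,r\rangle\ge C-\varepsilon,\qquad\int\langle e,q\rangle^2\ge u^2\ge\mu^2 . \tag{6}$$

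Using Cauchy–Schwarz again, together with (4),

$$\int t\bar c\,|PM^\top e|\le b\bar C\Big(\int s^2-\int\langle e,q\rangle^2\Big)^{1/2}\le b\bar C\nu . \tag{7}$$

**Lemma 1.** *For every matrix $Z$ of the same size as $T$,*

$$\|t\,ew^\top-Z\|^2\le|tce-Zv|^2+t^2\bar c^2+2t\bar c\,|PZ^\top e|+\|ZP\|^2 .$$

*Proof.* Let $X=t\,ew^\top-Z$. From $XX^\top=Xvv^\top X^\top+XPX^\top$ we get $\|X\|^2\le|Xv|^2+\|XP\|^2$. A unit vector $\xi\perp v$ satisfies $|\langle w,\xi\rangle|\le\bar c$ and

$$|X\xi|^2=t^2\langle w,\xi\rangle^2-2t\langle w,\xi\rangle\langle PZ^\top e,\xi\rangle+|Z\xi|^2 .$$

Bounding each term proves the lemma. ∎

### A.3 Tools for the lower bounds

A *piece* consists of a distribution $\mathcal D_i$ on $\mathbb R^n$, a target $f_i:\mathbb R^n\to\mathbb R^d$, a source $(\phi_i,\psi_i):\mathbb R^n\to\mathbb R^d\times\mathbb R^k$, and their attacks.

Given finitely many pieces with positive probabilities, draw $i$ and then $x\sim\mathcal D_i$. Let $T,M,S$ be the Jacobians of $f_i$, $\phi_i$ and $(\phi_i,\psi_i)$. Put $p=Tv$ and $q=Mv$.

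**Lemma 2 (Symmetrization).** *Suppose that*

$$\mathbb E|Sv|^2=\mathbb E|p|^2,\qquad\mathbb E|q|^2>0,\qquad\mathbb E\langle p-q,q\rangle\ge0 .$$

*Then there is an instance on $\mathbb R^{n+1}$ with the same attack angles and nonzero singular values as the mixture, and with $1-\tau_2=\mathbb E|p-q|^2/\mathbb E|p|^2$, on which every affine head satisfies*

$$\mathcal E(g)\ge\inf_{\theta\in\mathbb R}\mathbb E\|T-\theta M\|^2 .$$

*If each source vanishes on $\operatorname{supp}(\mathcal D_i)$, this holds for every differentiable head.*

*Proof.* Enumerate by integers $j$ all triples $(i,G,\sigma)$, where $G$ is a $d\times d$ signed permutation matrix and $\sigma=\pm1$. Let $\chi$ be smooth, equal to $1$ near $0$, and supported in $(-\frac12,\frac12)$. Define

$$f_T(x,\zeta)=\sum_j\chi(\zeta-j)\,Gf_i(x),\qquad f_S(x,\zeta)=\sum_j\chi(\zeta-j)\,\big(G\phi_i(x),\,\sigma\psi_i(x)\big).$$

Draw $(i,x)$ from the mixture, draw $G$ and $\sigma$ uniformly and independently, and set $\zeta=j$. On the support, the $\zeta$-derivatives vanish. So the nonzero singular values are unchanged, and we take $(v,0)$ and $(w,0)$ as the attacks.

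For any square matrix $X$, both $GXG^\top$ and $G^\top XG$ have mean $(\operatorname{tr}X/d)I$. Also $\mathbb E\sigma=0$. Hence $\mathbb E[\Delta_S\Delta_S^\top]$ is block diagonal with first block $(\mathbb E|q|^2/d)I$, and

$$\mathbb E[\Delta_T\Delta_S^\top]=\big((\mathbb E\langle p,q\rangle/d)I,\ 0\big).$$

The least squares matrix is therefore $(\beta I,0)$, with $\beta=\mathbb E\langle p,q\rangle/\mathbb E|q|^2\ge1$. The norm cap in Definition 2 equals $1$, so $A=(I,0)$. This gives the stated $\tau_2$.

Now let $(B_1,B_2)$ be the linear part of $g$. Multiplying by $G^\top$ and applying Jensen's inequality in $(G,\sigma)$ gives

$$\mathcal E(g)=\mathbb E\big\|T-G^\top B_1GM-\sigma G^\top B_2\nabla\psi_i^\top\big\|^2\ge\mathbb E\big\|T-(\operatorname{tr}B_1/d)M\big\|^2 .$$

If $f_S=0$ on the support, a differentiable head has the same error as its linearization at $0$. ∎

All our explicit examples use the planar data

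$$T=\operatorname{diag}(1,a),\quad w=(1,0),\quad v=(C,\bar C),\quad v'=(-\bar C,C),\quad p=Tv=(C,a\bar C).$$

Note that $|p|=R$.

**Lemma 3.** *Let $K$ be a random $2\times2$ matrix with finitely many values and with columns $q,q'$. Suppose that*

$$\mathbb E\|K\|^2\le R^2,\qquad\mathbb E|p-q|^2=\varepsilon^2,\qquad\mathbb E\langle p-q,q\rangle\ge0 . \tag{8}$$

*Put $M=qv^\top+b\,q'v'^\top$. There is a smooth instance with the given profile, $L=1$ and $(n,m,d)=(3,4,2)$, on which every differentiable head has error at least $\inf_\theta\mathbb E\|T-\theta M\|^2$.*

*Proof.* Choose $s=s(K)\ge\|K\|$ with $\mathbb Es^2=R^2$. Let $\Lambda$ have rows $v^\top$ and $bv'^\top$, so that $M=K\Lambda$. For each value of $K$, take a piece with the point mass at $0$ and

$$f(x)=Tx,\qquad\phi(x)=K\Lambda x,\qquad\psi(x)=(s^2I-K^\top K)^{1/2}\Lambda x .$$

Then $S^\top S=s^2(vv^\top+b^2v'v'^\top)$. So $v$ is a source attack, $\mathbb E|Sv|^2=R^2$, and $\lambda_S=b$. Since $\varepsilon<R$, the vector $q$ is not almost surely zero. Lemma 2 now applies and gives the required profile. ∎

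## B Proof of Theorem 1

*Upper bound.* Here $\bar C=\varepsilon=0$ and $R=1$. By (5), almost everywhere $t\bar c=0$ and $q=p=te$. Since $s\ge|q|=t$ and $\int s^2\le\int t^2$, also $s=t$ almost everywhere.

Where $t=0$, both $T$ and $M$ vanish. Elsewhere $v=w$, and (4) gives $PM^\top e=0$. The two terms of

$$T-\theta M=(1-\theta)t\,ew^\top+(N-\theta MP)$$

then have orthogonal row spaces and orthogonal column spaces. For $\theta\in[0,1]$, this gives $\|T-\theta M\|\le t\max\{1-\theta,a+\theta b\}$. At $\theta=(1-a)/(1+b)$, both entries of the maximum equal $(a+b)/(1+b)$.

*Lower bound.* Apply Lemma 3 with $K=\operatorname{diag}(1,-1)$. Then $T-\theta M=\operatorname{diag}(1-\theta,\,a+\theta b)$. For every $\theta$, its norm is at least the weighted average

$$\frac{b(1-\theta)+(a+\theta b)}{1+b}=\frac{a+b}{1+b}.\qquad∎$$

## C Proof of Theorem 2

**Part (a).** Apply Lemma 1 with $Z=M-N$. Then $tce-Zv=r$, $Z^\top e=M^\top e$ and $\|ZP\|\le at+bs$. Integrating and using (5), (7) and Minkowski's inequality,

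$$\mathcal E(g_1)\le\varepsilon^2+\bar C^2+2b\bar C\nu+(a+bR)^2\le Q+2b\bar C\nu .$$

The remaining inequalities follow from $2b\bar C\le b^2+\bar C^2\le Q$ and $\nu\le1$.

**Part (b).** Let $\eta=\frac12\min\{1,\gamma/W\}$, so that $\theta=(1-a)\eta$. The idea is to set aside a matrix of norm at most $at$ that contains all lower singular directions of $T$. What remains is a problem with a rank one target.

Put

$$\tilde v=v-cw,\qquad N'=N(I-\theta\tilde v\tilde v^\top)=N-\theta p_\perp\tilde v^\top,\qquad M'=M-p_\perp\tilde v^\top .$$

Then

$$T-\theta M=(at\,ew^\top+N')+(1-a)(t\,ew^\top-\eta M').$$

Since $\tilde v\perp w$ and $0\le\theta|\tilde v|^2\le1$, we have $N'w=0$, $N'^\top e=0$ and $\|N'\|\le at$. So the first bracket has norm at most $at$. By the triangle inequality and convexity of the square,

$$\|T-\theta M\|^2\le at^2+(1-a)\|t\,ew^\top-\eta M'\|^2 . \tag{9}$$

We next bound the size of $M'$. We have $\langle\tilde v,v\rangle=\bar c^2$ and $|P\tilde v|=c\bar c$. Hence

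$$M'v=(p_\parallel-r)+c^2p_\perp,\qquad\|M'P\|\le bs+c\bar c\,|p_\perp| ,$$

and therefore

$$|M'v|^2+\|M'P\|^2\le2\big(|p_\parallel-r|^2+b^2s^2+c^2|p_\perp|^2\big). \tag{10}$$

As $\gamma>0$, we have $\mu=C-\varepsilon>0$. Let $\omega=C(u-\mu)$, which is nonnegative by (6). By (5) and (6),

$$\int|p_\parallel-r|^2\le C^2-2C(C-u)+\varepsilon^2=\mu^2+2\omega .$$

Weighting the measure by $t^2$ gives a probability measure. Jensen's inequality for that measure yields

$$\int c^2|p_\perp|^2\le a^2\int t^2c^2(1-c^2)\le a^2C^2\bar C^2 .$$

So the integral of (10) is at most $2(W+2\omega)$.

Now apply Lemma 1 with $Z=\eta M'$, noting that $M'^\top e=M^\top e$. Expanding its first term and using (7),

$$\begin{aligned}\int\|t\,ew^\top-\eta M'\|^2&\le1-2\eta Cu+2\eta b\bar C\nu+2\eta^2(W+2\omega)\\&=1-2\eta(\gamma-\eta W)-2\eta(1-2\eta)\omega\\&\le1-\eta\gamma .\end{aligned}$$

The last step uses $\eta W\le\gamma/2$ and $\eta\le1/2$. Since $\eta\gamma=\Gamma/2$, integrating (9) gives $\mathcal E(g_\theta)\le1-(1-a)\Gamma/2$. ∎

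## D Proof of Theorem 3

Each bound comes from a choice of $K$ in Lemma 3. Write $X=T-\theta M$, where $\theta\in\mathbb R$ is arbitrary.

**Part (a).** For a unit vector $\xi$, let

$$q=\tau_2p\pm\sqrt{\tau_2}\,\varepsilon\,\xi$$

with a fair random sign. Then $\mathbb E|q|^2=\mathbb E\langle p,q\rangle=\tau_2R^2$. So (8) holds for $q'=0$ and for $q'=(q_2,-q_1)$, because $\|K\|=|q|$ in both cases.

For the first bound, take $\xi=(1,0)$ and $q'=0$. Since $\varepsilon^2\ge C^2(1-\tau_2)$,

$$\begin{aligned}\mathbb E\|X\|^2\ge\mathbb E|X^\top\xi|^2&=C^2(1-\theta\tau_2)^2+\theta^2\tau_2\varepsilon^2+\bar C^2\\&\ge C^2\big(1-\tau_2+\tau_2(1-\theta)^2\big)+\bar C^2\ \ge\ 1-\tau_1\tau_2 .\end{aligned}$$

For the second bound, take $q'=(q_2,-q_1)$. Let $\ell^2=\bar C^2+(a+b)^2$ and $\xi=(-\bar C,a+b)/\ell$, with $\xi$ any unit vector if $\ell=0$. Put $\theta_0=1/(1+\sqrt Q)$.

If $\theta\le\theta_0$, then

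$$\mathbb E|Xv|^2=R^2\big(1-\tau_2+\tau_2(1-\theta)^2\big)\ge\tau_1\tau_2^2(1-\theta_0)^2=\tau_1\tau_2^2\theta_0^2Q .$$

If $\theta\ge\theta_0$, then $\langle\xi,Xv\rangle$ has variance $\theta^2\tau_2\varepsilon^2$. Also

$$\mathbb E[Xv']=\big(-\bar C(1+\theta\tau_2ab),\ C(a+\theta\tau_2b)\big),$$

so $\mathbb E\langle\xi,Xv'\rangle\ge\theta_0\tau_2C\ell$. Therefore

$$\mathbb E\|X\|^2\ge\mathbb E\langle\xi,Xv\rangle^2+\mathbb E\langle\xi,Xv'\rangle^2\ge\tau_1\tau_2^2\theta_0^2(\varepsilon^2+\ell^2)=\tau_1\tau_2^2\theta_0^2Q .$$

**Part (b).** For $u\in[0,C]$, let $h=\sqrt{R^2-u^2}\ge a\bar C$ and

$$K_u=\begin{pmatrix}u&h\\a\bar C&-a\bar Cu/h\end{pmatrix},$$

with second row zero if $h=0$. The rows are orthogonal and have length at most $R$, so $\|K_u\|\le R$. The first column $q$ satisfies

$$|p-q|=C-u,\qquad\langle p-q,q\rangle=(C-u)u\ge0 .$$

The corresponding matrix $M=K_u\Lambda$ satisfies

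$$M_{11}=\Phi(u),\qquad M_{12}=\bar Cu+bCh\ge0,\qquad M_{21}\ge aC\bar C,\qquad\det M\le0 . \tag{11}$$

Whenever $M_{11}=0$, the upper left entry of $X$ is $1$, so $\|X\|\ge1$ for all $\theta$.

*Case 1: $\gamma\le0$.* Here $\Gamma=0$, so it suffices to satisfy (8) with $M_{11}=0$.

If $\varepsilon\le C$, take $K_\mu$ and multiply its second column by a factor in $[0,1]$. This preserves (8). As the factor runs from $0$ to $1$, the entry $M_{11}$ runs from $C\mu\ge0$ to $\gamma\le0$. Some factor therefore gives $M_{11}=0$.

If $\varepsilon>C$, take

$$q=\big(0,\ a\bar C-\sqrt{\varepsilon^2-C^2}\big),\qquad q'=0 .$$

Since $\varepsilon<R$, the second entry of $q$ lies in $(0,a\bar C)$. So (8) holds, and $M_{11}=0$.

*Case 2: $\gamma>0$.* Now $\mu=C-\varepsilon>\mu_*$, and $K=K_\mu$ satisfies (8). Let $H=\max\{M_{12},M_{21}\}$ and $\xi=(H,-\gamma)$. Since $H(M_{12}+M_{21})-H^2=M_{12}M_{21}$, we get from (11) that

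$$\xi^\top M\xi=\gamma\det M\le0 .$$

Thus, for $\theta\ge0$,

$$\|X\|\ge\frac{\xi^\top T\xi}{|\xi|^2}=1-\frac{(1-a)\gamma^2}{\gamma^2+H^2}.$$

For $\theta<0$, we have $\|X\|\ge X_{11}\ge1$. Next,

$$\gamma^2+M_{12}^2=\mu^2+b^2\nu^2\ge\max\{\mu^2,b^2R^2\},\qquad H^2\ge a^2C^2\bar C^2 .$$

So $\gamma^2+H^2\ge W/3$. Using $(1-x)^2\ge1-2x$, we obtain

$$V\ge1-6(1-a)\gamma^2/W. \tag{12}$$

If $\mu\ge3C/5$, then $W\ge\mu^2\ge\frac35C\mu\ge\frac35\gamma$. Hence $\gamma^2/W\le\frac53\Gamma$, and (12) proves the claim.

If $\mu<3C/5$, then $\varepsilon>2C/5$, and we use a second example. Let

$$\pi=1-\frac{\varepsilon^2}{(C-\mu_*)^2}\in(0,1).$$

Take $K=K_{\mu_*}$ with probability $1-\pi$. With probability $\pi$, take $q=p$ and $q'=0$. Then (8) holds. Since $\gamma=\Phi(\mu)-\Phi(\mu_*)\ge C(\mu-\mu_*)$,

$$\pi\le\frac{2(\mu-\mu_*)}{C-\mu_*}\le\frac{2\gamma}{C\varepsilon}\le\frac{5\gamma}{C^2}.$$

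In the first event $M_{11}=0$, so $\|X\|\ge1$. In the second event $Mv'=0$, so $\|X\|^2\ge|Tv'|^2=1-(1-a^2)C^2$. Therefore

$$V\ge1-\pi(1-a^2)C^2\ge1-10(1-a)\gamma .$$

Taking the better of this example and the one behind (12) proves the claim. ∎

## E Proofs of the Corollaries

*Corollary 1.* The bounds on $1-V$ follow from Theorems 2(b) and 3(b), together with $V\le1$. They show that $V<1$ exactly when $a<1$ and $\gamma>0$. By Appendix A.1, $\gamma>0$ is condition (2).

The bound $V\le2\min\{Q,1\}$ follows from Theorem 2(a) and $V\le1$. For the lower bound, use Theorem 3(a). If $\tau_1\tau_2\le5/6$, then $V\ge1/6$. Otherwise $\tau_1\tau_2^2>2/3$, and we use $Q/(1+\sqrt Q)^2\ge\min\{Q,1\}/4$.

Finally, $\tau_1\tau_2\ge1-Q$ and $\nu^2\le a^2\bar C^2+2\varepsilon\le Q+2\sqrt Q$. Theorems 2(a) and 3(a) then give $V/Q\to1$ as $Q\to0$. ∎

*Corollary 2.* If $\tau_1=1$, both conditions hold because $\tau_2>0$. If $\tau_1<1$, the left side of (2) strictly decreases to $C$ as $a$ increases to $1$. The right side strictly increases to $\sqrt{1-\tau_2}+\bar C$ as $b$ increases to $1$. So (2) holds for all $a,b<1$ exactly when $C\ge\bar C+\sqrt{1-\tau_2}$. ∎

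## F Proof of Theorem 4

Fix the profile, and normalize each instance as in Appendix A.2, without padding. Its error curve $F(\theta)=\mathcal E(g_\theta)$ is finite and convex. Since $\tau_2>0$, we have $\mathbb E|q|^2>0$, so $F(\theta)\to\infty$ as $|\theta|\to\infty$.

Turn the instance into a piece by setting $\phi=Af_S$ and $\psi=(I-A^\top A)^{1/2}f_S$. This leaves $S^\top S$ unchanged. Write $A=\rho B$, where $B$ is the least squares matrix and $0<\rho\le1$. The normal equations give

$$\mathbb E\langle p-q,q\rangle=\rho(1-\rho)\|B\Delta_S\|_{\mathcal D}^2\ge0 .$$

So the piece satisfies the hypotheses of Lemma 2.

Take two instances with error curves $F_1,F_2$. Add unused inputs and zero outputs so that their pieces have the same dimensions. Any mixture of these pieces satisfies the hypotheses of Lemma 2, and the resulting instance has the same profile and $L=1$. By the definition of $V$,

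$$\min_\theta\big[\pi F_1(\theta)+(1-\pi)F_2(\theta)\big]\le V\qquad\text{for all }\pi\in[0,1]. \tag{13}$$

In particular, each set $\{F\le V\}$ is a nonempty compact interval.

Suppose that $\{F_1\le V\}$ lies strictly to the left of $\{F_2\le V\}$. By continuity, some $\theta_0$ between them has $F_1(\theta_0)=F_2(\theta_0)>V$. At $\theta_0$, the curve $F_1$ has a positive subgradient and $F_2$ has a negative one. So some mixture of $F_1$ and $F_2$ is minimized at $\theta_0$, which contradicts (13).

The intervals therefore intersect pairwise. Pairwise intersecting compact intervals have a common point, and we take it as $\theta^\star$. ∎

## G Proof of Proposition 1

The function $h=g\circ f_S-f_T$ has mean zero. Applying the Poincaré inequality to each coordinate gives

$$\|h\|_{\mathcal D}^2\le\kappa\,\mathbb E\|\nabla h\|_F^2\le\kappa\min\{n,d\}\,\mathcal E(g).$$

The triangle inequality completes the proof. ∎
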